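# Testing Computability by Constant-Width OBDDs of Unknown Order: A Tight Superlinear Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A property testing algorithm queries a function in order to decide whether it belongs to a given class or is far from all members of the class. We study the class of functions of $n$ variables that are computable by a width-$w$ *Ordered Binary Decision Diagram* (OBDD) under *some* order of the variables. For $w=2$, Ron and Tsur proved that $\Omega(n)$ queries are necessary, while learning the function from random examples gives a tester with $O(n\log n)$ queries for every constant width and constant distance parameter $\epsilon$.

We show that from width four onward this tester cannot be improved. For every constant $w\ge4$ and every constant $\epsilon\le 1/100$, the query complexity is $\Theta(n\log n)$, even for adaptive algorithms with two-sided error. To our knowledge this is the first superlinear lower bound for testing OBDDs of constant width. For constants $8\le w\le W$, the bound holds even if the algorithm need only reject functions that are $0.49$-far from all OBDDs of width $W$. In contrast, for width two and constant $\epsilon$, $O(n)$ queries suffice, so the lower bound of Ron and Tsur is tight.

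## 1 Introduction

In property testing [12, 5] a randomized algorithm is given query access to a function and a distance parameter $\epsilon$. It should accept the members of a specified class, and reject functions that differ from every member on more than an $\epsilon$ fraction of the inputs. One can always do this by searching for a member of the class that fits a random sample. A basic question about any class is whether there is a cheaper way.

Ron and Tsur [11] raised this question for OBDDs of width two. When the order of the variables is given, they showed that $\tilde O(\log n/\epsilon)$ queries suffice. When the order is not fixed, they proved a lower bound of $\Omega(n)$, and noted that the generic sampling algorithm performs $\tilde O(n/\epsilon)$ queries. The gap is a factor of $\log n$, and it comes from the $n!$ possible orders. Closing it amounts to deciding whether verifying that a good order *exists* takes as many bits of information as writing one down.

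### 1.1 Our Results

Unless stated otherwise, the order of the variables is not fixed. All our lower bounds hold for adaptive algorithms with two-sided error.

Our main result is that for $\epsilon\le1/100$, testing computability by width-$w$ OBDDs requires $\Omega(n\log n)$ queries for every $4\le w\le 2^{cn}$ (Theorem 4.1). Both $c>0$ and the hidden constant are absolute. For constant $\epsilon$ this matches the sampling algorithm whenever $w\le\log n/\log\log n$. For width two, on the other hand, a short argument removes the logarithmic factor from the upper bound (Theorem 3.1). For a sufficiently small constant $\epsilon$ the picture is as follows.

| Width | Given order | Order not fixed |
|---|---|---|
| $2$ | $\tilde\Theta(\log n)$ [11] | $\Theta(n)$ ([11] and Theorem 3.1) |
| constant $w\ge4$ | $\Theta(n)$ [3] | $\Theta(n\log n)$ (Corollary 4.3) |

We do not determine the complexity for width three.

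The lower bound survives a large relaxation of the task. Let $8\le w\le W\le2^{cn}$ and $2^{-cn}\le\delta\le1/4$. Distinguishing functions of width $w$ from functions that are $(1/2-\delta)$-far from width $W$ requires $\Omega(N\log N)$ queries, where $N=n/\log(W/(w\delta))$ (Theorem 4.2). For example, $\Omega(n)$ queries are needed to distinguish width $8$ from having only inverse-polynomial correlation with all OBDDs of a given polynomial width.

The proof also applies to devices that read their input along a tree. It gives the tight bound $\Theta(n\log n)$ for testing read-once formulas with binary gates over any fixed alphabet of at least four symbols, for constant $\epsilon\le1/100$ (Corollary 4.3).

### 1.2 Techniques

Our hard functions are quadratic forms $\sum_{uv\in E}x_ux_v \bmod 2$ of graphs. The form of a path has width four, whereas the form of a long cycle is far from width seven in every order. We hide a permutation $\pi$ of $m=\Theta(n)$ elements in the graph, so that a tester must decide whether $\pi$ is a single cycle. Each query reveals one parity of entries of the permutation matrix.

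The *sign* of $\pi$ is hard to compute with such queries. Its correlation with a parity is the determinant of a $\pm1$ matrix divided by $m!$, which is at most $m^{-m/2+o(m)}$ by Hadamard's inequality. Of course a tester need not compute the sign. However, a similar estimate holds for the sign of $\pi$ on any large invariant set. We combine these partial signs into one function $\psi$, with weights that depend on the size of the set. If the weights vary smoothly enough, the contributions of permutations with many cycles nearly cancel, and a *constant* fraction of the mass of $\psi$ lies on single cycles. Thus any tester correlates with $\psi$, while no shallow parity decision tree does.

For larger widths we use the hidden permutation as a switch that either connects or disconnects all the edges of an expander.

### 1.3 Additional related work

For a given order, Goldreich [4] proved an $\Omega(\sqrt n)$ lower bound for width four, also using quadratic polynomials. Brody, Matulef and Wu [3] improved this to $\Omega(n)$ for every constant $w\ge4$. The linear bounds in [3, 11] follow the communication complexity approach of Blais, Brody and Matulef [1].

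Deciding whether two matchings form a single cycle is a well-known communication problem. Raz and Spieker [10] proved a nondeterministic lower bound of $\Omega(m\log\log m)$, which Zhang [14] recently raised to $\Omega(m\log m)$. Zhang also proved that randomized protocols for connectivity need $\Omega(m\log m)$ bits when the error is polynomially small or the number of rounds is constant. These results give no superlinear bound for constant error and unrestricted adaptivity, which is what a general tester is allowed. Our argument is specific to parity queries and does not go through communication complexity.

Several of our ingredients are classical. Signed sums over invariant sets are, up to sign, the characters of exterior powers of the permutation representation; closely related characters underlie the rank computation in [10]. Determinant–permanent expansions for Hamiltonian cycles appear in Goulden and Jackson [6]. The smooth cutoff is the textbook one [7, Section 1.3]. Correlating with an auxiliary function is the generalized discrepancy method (see [13]), which we combine with the Fourier bound for parity decision trees [8]. For the cut-rank of graphs see [9].

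### 1.4 Organization

Section 2 contains definitions and claims about quadratic forms. The upper bounds appear in Section 3 and the lower bounds in Section 4.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Logarithms are to base 2. For $f,g:\{0,1\}^n\to\{0,1\}$ let $d(f,g)=\Pr_x[f(x)\ne g(x)]$, where $x$ is uniform. We say that $f$ is *$\epsilon$-far* from a class if $d(f,g)>\epsilon$ for all its members $g$. A *tester* for the class accepts each member, and rejects each $\epsilon$-far function, with probability at least $2/3$. It has *one-sided error* if it always accepts members.

**Definition 2.1** *A* width-$w$ OBDD *consists of an order $z_1,\dots,z_n$ of the variables, sets of states $S_0,\dots,S_n$ of size at most $w$ with $S_n=\{0,1\}$, a start state in $S_0$, and two maps $\tau_{i,0},\tau_{i,1}:S_{i-1}\to S_i$ for each level $i$. Its output is obtained by applying $\tau_{1,z_1},\dots,\tau_{n,z_n}$ in turn to the start state.*

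**Definition 2.2** *Let $\Sigma\supseteq\{0,1\}$ have size $w$. A* read-once formula over $w$ symbols *is a binary tree whose leaves are the $n$ variables and whose internal nodes are labeled by functions $\Sigma^2\to\Sigma$. The function at the root takes values in $\{0,1\}$.*

For $n\ge2$, a width-$w$ OBDD is the special case in which the tree adds one variable at a time.

Given a partition $(L,R)$ of the variables, a *subfunction* of $f$ is a function on $\{0,1\}^R$ obtained by fixing the variables in $L$.

**Definition 2.3** *A partition $(L,R)$ is* $T$-balanced *if each side contains at least $|T|/3$ elements of $T$. A function is* $W$-separable *if for every set $T$ of at least two variables there is a $T$-balanced partition for which it has at most $W$ distinct subfunctions.*

**Claim 2.1** *A function computed by a read-once formula over $w$ symbols, and in particular by a width-$w$ OBDD, is $w$-separable.*

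**Proof:** Descend from the root, always to a child with the most leaves in $T$, until reaching a node with at most $2|T|/3$ such leaves. This node has more than $|T|/3$ of them. Let $L$ be the set of all leaves below it. The subfunction is determined by the symbol computed at the node. ■

### 2.2 Properties of Quadratic Forms

For a simple graph $G$ whose vertices are the variables, let
$$Q_G(x)=\sum_{uv\in E(G)}x_ux_v \pmod 2 .$$
A *spider* is a tree made of any number of paths that share one end, called the *hub*. An isolated vertex counts both as a path and as a spider.

**Claim 2.2** *If $G$ is a disjoint union of paths, then $Q_G$ has a width-4 OBDD. If $Z$ is an independent set of $r$ vertices and $G-Z$ is a disjoint union of spiders, then $Q_G$ has an OBDD of width $2^{r+3}$.*

**Proof:** In the first case, read each path from end to end, storing the running sum and the last bit read.

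In the second case, first read and store the bits of $Z$. Then read the spiders one at a time, starting at the hub and following each of its paths outward. Store the running sum, the bit of the current hub, and the last bit read. When a vertex is read, the bits of all its earlier neighbors are in storage, so the sum can be updated. ■

Fix a partition $(L,R)$ and let $A$ be the $L\times R$ submatrix of the adjacency matrix. Its rank $\rho$ over $GF(2)$ is the *cut-rank* of the partition. For $x\in\{0,1\}^L$ and $y\in\{0,1\}^R$ we have
$$Q_G(x,y)=Q_L(x)+x^{\top}Ay+Q_R(y), \tag{1}$$
where $Q_L,Q_R$ are the forms of the two induced subgraphs. An edge is *crossing* if it joins $L$ to $R$, and its ends are *boundary* vertices.

**Claim 2.3** *If all degrees are at most $D$, then each side has at most $D\rho$ boundary vertices, and there are at most $D^2\rho$ crossing edges.*

**Proof:** Take $\rho$ rows that span the row space of $A$. They contain at most $D\rho$ ones, and every nonzero column has a one in some of these rows. So there are at most $D\rho$ nonzero columns, each with at most $D$ ones. The argument for rows is symmetric. ■

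**Claim 2.4** *If $g$ has at most $W$ subfunctions for $(L,R)$, then $d(Q_G,g)\ge\frac12-\frac12\sqrt{W/2^{\rho}}$.*

**Proof:** Group the assignments $x$ according to the subfunction of $g$ that they induce, into sets $X_j$ of densities $p_j$. By (1), the contribution of $X_j$ to $\mathbb E[(-1)^{Q_G+g}]$ is at most
$$\mathbb E_y\Big|\,\mathbb E_x\big[1_{X_j}(x)(-1)^{Q_L(x)+x^\top Ay}\big]\Big|.$$
By the Cauchy–Schwarz inequality, the square of this quantity is at most
$$\Pr_{x,x'}\big[x,x'\in X_j\text{ and }(x+x')^\top A=0\big]\le p_j2^{-\rho}.$$
Hence $1-2d(Q_G,g)\le2^{-\rho/2}\sum_j\sqrt{p_j}\le\sqrt{W/2^\rho}$. ■

**Claim 2.5** *Suppose that $G$ has maximum degree 2 and contains a cycle of length at least 27. Then $d(Q_G,g)\ge1/64$ for every 7-separable $g$.*

**Proof:** Let $T$ be the vertex set of the cycle, which is a component of $G$. Take a $T$-balanced partition for which $g$ has at most seven subfunctions. Each side contains at least nine vertices of $T$.

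By (1), the subfunction of $Q_G$ at $x$ is determined by the *signature* $(x^\top A,Q_L(x))$. Subfunctions with different signatures differ by a nonzero affine function, so their distance is at least $1/2$. We show that any seven signatures miss at least $1/16$ of the assignments $x$.

1. The case $\rho\le1$ is impossible. The cycle contains a crossing edge, so the crossing edges would form a complete bipartite subgraph of the cycle. As the cycle contains no 4-cycle, this subgraph is a star. Deleting its center from the cycle leaves a path that meets both sides but has no crossing edge.

2. If $\rho=2$, then $L$ has at most four boundary vertices by Claim 2.3, each with at most one neighbor in $L$. So some $u\in T\cap L$ is neither one of these vertices nor adjacent to one. Let $v$ be a neighbor of $u$. Then $v\in L$, and rows $u,v$ of $A$ are zero. Fixing the other coordinates of $x$ fixes $x^\top A$ and turns $Q_L$ into $x_ux_v$ plus an affine function. This takes each value with probability at least $1/4$. Thus there are eight signatures, each of probability at least $1/16$.

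3. If $\rho\ge3$, then every signature has probability at most $1/8$.

Each subfunction of $g$ is at distance less than $1/4$ from at most one subfunction of $Q_G$. Therefore, for at least $1/16$ of the assignments $x$, the functions $g(x,\cdot)$ and $Q_G(x,\cdot)$ are at distance at least $1/4$. ■

## 3 Upper Bounds

We first record the generic bound (cf. [5]).

**Claim 3.1** *Width-$w$ OBDDs can be tested with $O((n\log n+nw\log w)/\epsilon)$ queries, and read-once formulas over $w$ symbols with $O((n\log n+nw^2\log w)/\epsilon)$ queries.*

**Proof:** To test a class $\mathcal C$, query $\lceil\ln(3|\mathcal C|)/\epsilon\rceil$ uniform points and accept if some member agrees with all the answers. Correctness follows from a union bound. The two classes have sizes at most $n!\,w^{2wn+1}$ and $n!\,4^nw^{w^2n}$, respectively. ■

For width two, most of the order is irrelevant. The reason is the observation of Ron and Tsur that only the last few "blocking" variables matter [11, Claim 2.5].

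**Theorem 3.1** *Let $0<\epsilon<1$ and $k=\lceil\log(2/\epsilon)\rceil$. Computability by width-2 OBDDs has a one-sided error tester that queries $O((n\log k+k\log n)/\epsilon)$ uniform points. For constant $\epsilon$ this is $O(n)$.*

**Proof:** We may take all state sets to be $\{0,1\}$. Call a level *blocking* if one of its maps is constant. Every other level acts as $s\mapsto s+\alpha z_i+\beta$ over $GF(2)$.

We associate a pair $(g,X)$ with each width-2 OBDD. If it has at most $k$ blocking levels, let $g$ be its function and let $X=\emptyset$. Otherwise, for each of the last $k$ blocking levels mark a value of its variable that selects a constant map. Let $X$ be the set of inputs that avoid all $k$ marked values, and obtain $g$ by replacing all maps that precede these levels by the identity. In both cases $g$ has width two, $X$ has density at most $\epsilon/2$, and the OBDD agrees with $g$ outside $X$.

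Let $\mathcal H$ be the set of resulting pairs. The blocking levels of $g$ divide its other levels into at most $k+1$ stretches, each of which adds an affine form to the state. Specifying the blocking levels, the set $X$, the start state and the constant terms of these forms takes $O(k\log n)$ bits. For each remaining variable we need only say in which form it appears, if any. Thus $\log|\mathcal H|=O(n\log k+k\log n)$.

The tester queries $f$ on $\lceil(2/\epsilon)\ln(3|\mathcal H|)\rceil$ uniform points. It accepts if, for some $(g,X)\in\mathcal H$, the functions $f$ and $g$ agree on all sample points outside $X$. Members are always accepted. If $f$ is $\epsilon$-far, then each point eliminates any given pair with probability at least $\epsilon/2$, and a union bound completes the proof. ■

## 4 Lower Bounds

In this section we prove the following two theorems. In both, $c>0$ is a sufficiently small absolute constant and $n$ is sufficiently large.

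**Theorem 4.1** *Let $4\le w\le2^{cn}$ and $\epsilon\le1/100$. Any tester for computability by width-$w$ OBDDs performs at least $cn\log n$ queries. The same holds for every class of $w$-separable functions that contains all functions computable by width-$w$ OBDDs.*

**Theorem 4.2** *Let $8\le w\le W\le2^{cn}$, let $2^{-cn}\le\delta\le1/4$, and let $N=n/\log(W/(w\delta))$. Suppose that an algorithm accepts every function computable by a width-$w$ OBDD and rejects every function that is $(1/2-\delta)$-far from the $W$-separable functions, each with probability at least $2/3$. Then it performs at least $cN\log N$ queries.*

Theorem 4.1, together with Claims 2.1 and 3.1, gives:

**Corollary 4.3** *Fix $0<\epsilon\le1/100$. Testing width-$w$ OBDDs has query complexity $\Theta(n\log n)$ for $4\le w\le\log n/\log\log n$. So does testing read-once formulas over $w$ symbols, for every constant $w\ge4$.*

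### 4.1 A Lower Bound for the Single-Cycle Problem

**Definition 4.1** *A* parity query *to a permutation $\pi$ of $[m]$ is a set $E\subseteq[m]^2$, and its answer is $|\{i:(i,\pi(i))\in E\}|\bmod2$. We call $\pi$* fragmented *if all its cycles are shorter than $2m/3$. In the* Single-Cycle *problem an algorithm must accept every $m$-cycle and reject every fragmented permutation, with probability at least $2/3$.*

**Theorem 4.4** *Any randomized adaptive algorithm for the Single-Cycle problem performs $\Omega(m\log m)$ parity queries.*

We begin with the weights. For a function $B$ on the real line, write $\Delta_tB(s)=B(s+t)-B(s)$.

**Claim 4.1** *For every $m$ there is a function $B:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/3]$, equals 1 on $[2/3,\infty)$, and satisfies*
$$|\Delta_{t_1}\cdots\Delta_{t_p}B(0)|\le18^p(p!)^{3/2}\,t_1\cdots t_p$$
*for all $1\le p\le m$ and all $t_1,\dots,t_p>0$.*

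**Proof:** Let $a_j=j^{-3/2}/9$, so that $\sum_ja_j<1/3$. Let $\varphi_j$ be the density of the uniform distribution on $[0,a_j]$, and let $\theta$ be the indicator of $(1/3,\infty)$. The convolution $B=\theta*\varphi_1*\cdots*\varphi_m$ takes values in $[0,1]$ and has the required values on the two half-lines. Moreover,
$$\Delta_{t_1}\cdots\Delta_{t_p}B=\theta*(\Delta_{t_1}\varphi_1)*\cdots*(\Delta_{t_p}\varphi_p)*\varphi_{p+1}*\cdots*\varphi_m .$$
The bound follows from $\|\theta\|_\infty=1$, $\|\varphi_j\|_1=1$ and $\|\Delta_t\varphi_j\|_1\le2t/a_j=18j^{3/2}t$. ■

For a set $U\subseteq[m]$ with $\pi(U)=U$, let $\mathrm{cyc}(\pi,U)$ be the number of cycles of $\pi$ inside $U$. Define
$$\psi(\pi)=-\sum_{U:\ \pi(U)=U}(-1)^{\mathrm{cyc}(\pi,U)}\,B(|U|/m). \tag{2}$$
The invariant sets are the unions of cycles. So if the cycle lengths of $\pi$ are $\ell_1,\dots,\ell_p$, then
$$\psi(\pi)=-\sum_{J\subseteq[p]}(-1)^{|J|}B\Big(\sum_{j\in J}\frac{\ell_j}{m}\Big)=(-1)^{p+1}\Delta_{\ell_1/m}\cdots\Delta_{\ell_p/m}B(0). \tag{3}$$
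In the rest of this subsection, expectations are over a uniform permutation.

**Claim 4.2** *If $\pi$ is an $m$-cycle, then $\psi(\pi)=1$. If $\pi$ is neither an $m$-cycle nor fragmented, then $\psi(\pi)=0$.*

**Proof:** In the first case (3) equals $B(1)-B(0)=1$. In the second case $p\ge2$ and, say, $\ell_1\ge2m/3$. The value of $B$ in (3) is then 1 if $1\in J$ and 0 otherwise. Hence $\psi(\pi)=\sum_{J\subseteq\{2,\dots,p\}}(-1)^{|J|}=0$. ■

The $m$-cycles have probability $1/m$. The next claim therefore says that they carry a constant fraction of the mass of $\psi$.

**Claim 4.3** *There is an absolute constant $K$ such that $\mathbb E|\psi|\le K/m$.*

**Proof:** The sum of $\ell_1\cdots\ell_p$ over all permutations with $p$ cycles counts these permutations with one marked element in each cycle. Reading each cycle from its marked element gives a bijection with the partitions of $[m]$ into an unordered collection of $p$ nonempty lists. There are $m!\binom{m-1}{p-1}/p!$ such partitions. By (3) and Claim 4.1,
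$$\mathbb E|\psi|\le\sum_{p=1}^m\frac{18^p(p!)^{3/2}}{m^p}\cdot\frac{m^{p-1}}{p!\,(p-1)!}\le\frac1m\sum_{p=1}^\infty\frac{p\,18^p}{\sqrt{p!}},$$
and the series converges. ■

For $M\in\{-1,1\}^{m\times m}$ let $\chi_M(\pi)=\prod_iM_{i,\pi(i)}$. These functions are exactly the answers to parity queries, written in $\pm1$ form. They are closed under multiplication.

**Claim 4.4** *For all sufficiently large $m$ and every $M$, we have $|\mathbb E[\psi\chi_M]|\le m^{-m/7}$.*

**Proof:** Fix a set $U$ of size $k$, and let $M_U$ and $M_{\bar U}$ be the principal submatrices on $U$ and on its complement. A permutation that preserves $U$ is a pair of permutations, one of $U$ and one of $\bar U$. The sign of the first is $(-1)^{k-\mathrm{cyc}(\pi,U)}$. Therefore
$$\sum_{\pi:\ \pi(U)=U}(-1)^{\mathrm{cyc}(\pi,U)}\chi_M(\pi)=(-1)^k\det(M_U)\,\mathrm{per}(M_{\bar U}).$$
Hadamard's inequality gives $|\det M_U|\le k^{k/2}$, and trivially $|\mathrm{per}\,M_{\bar U}|\le(m-k)!$. Only sets with $k>m/3$ contribute to (2). Using $k!\ge(k/e)^k$, we get for large $m$
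$$|\mathbb E[\psi\chi_M]|\le\sum_{m/3<k\le m}\binom mk\frac{k^{k/2}(m-k)!}{m!}=\sum_{m/3<k\le m}\frac{k^{k/2}}{k!}\le m\Big(e\sqrt{3/m}\Big)^{m/3}.$$
The last expression is $m^{-m/6+o(m)}$. ■

**Proof of Theorem 4.4:** By a constant number of repetitions, reduce the error to $\eta=1/(2K+2)$. Let $q$ be the resulting number of queries, and let $\alpha(\pi)$ be the acceptance probability. By Claims 4.2 and 4.3,
$$\mathbb E[\psi\alpha]\ge\frac{1-\eta}{m}-\frac{\eta K}{m}=\frac1{2m}.$$

Now fix the coins of the algorithm. This gives a decision tree with at most $2^q$ leaves. The indicator of reaching a given leaf is a product of factors $(1\pm\chi_M)/2$, and hence is an average of functions $\pm\chi_M$. Applying Claim 4.4, summing over the accepting leaves and averaging over the coins, we obtain $\mathbb E[\psi\alpha]\le2^qm^{-m/7}$. Thus $q\ge\frac m7\log m-\log(2m)$. ■

### 4.2 A Building Block

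**Definition 4.2** *Let $\pi$ be a permutation of $[m]$ and let $a\ne b$ be elements of $[m]$. The* switch *$S(\pi,a,b)$ has vertices $u_i,v_i$ for all $i\in[m]$, and $y_i$ for $i\notin\{a,b\}$. Its edges are $v_iu_{\pi(i)}$ for all $i$, together with $u_iy_i$ and $y_iv_i$ for $i\notin\{a,b\}$. The vertices $u_a$ and $v_a$ are its* ports.

The switch is a simple graph on fewer than $3m$ vertices. The vertices $u_a,v_a,u_b,v_b$ have degree 1 and all others have degree 2. The path that starts at $v_a$ or $v_b$ follows the orbit of $\pi$ until it first arrives at $u_a$ or $u_b$. This gives two facts.

1. If $\pi$ is an $m$-cycle, then the switch consists of two disjoint paths, one from $v_a$ to $u_b$ and one from $v_b$ to $u_a$. We then call it *open*.
2. If $a$ and $b$ lie in different cycles, then one of its components is a path from $v_a$ to $u_a$. We then call it *closed*.

Our graphs $G=G(\pi,a,b)$ consist of vertex-disjoint copies of $S(\pi,a,b)$, together with additional vertices and with edges incident to these additional vertices. Neither the additional part nor the identification of vertices with variables depends on $\pi$.

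**Claim 4.5** *Suppose that an algorithm accepts $Q_G$ whenever the switch is open and rejects $Q_G$ whenever it is closed, each with probability at least $2/3$. Then it performs $\Omega(m\log m)$ queries, where the hidden constant is absolute.*

**Proof:** Index the copies of the switch by $e$. Up to a term that does not depend on $\pi$, the value $Q_G(x)$ equals $\sum_i\sum_ex_{v_i^e}\,x_{u^e_{\pi(i)}}$. It can therefore be computed from the single parity query
$$E=\Big\{(i,j):\ \sum_ex_{v_i^e}\,x_{u_j^e}\text{ is odd}\Big\}.$$

Reduce the error of the algorithm to $1/10$, select distinct $a,b$ uniformly, and simulate it on $Q_G$. An $m$-cycle is accepted with probability at least $0.9$. If $\pi$ is fragmented, then the switch is closed with probability greater than $1/3$, so $\pi$ is accepted with probability at most $0.7$. A constant number of independent repetitions solves the Single-Cycle problem, and Theorem 4.4 applies. ■

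### 4.3 The Construction for Width at Least Eight

We use two standard facts.

- There is a constant $0<h\le1$ such that for every even $k\ge4$ there is a 3-regular graph $H$ on $k$ vertices in which at least $h\min\{|S|,k-|S|\}$ edges leave every vertex set $S$. For large $k$ see [2]. For the remaining values any connected 3-regular graph will do.
- For $\ell\ge5000r$ there is an $r\times\ell$ matrix over $GF(2)$ in which every nonempty sum of rows has weight at least $0.49\ell$. Indeed, by Hoeffding's inequality a random matrix fails with probability at most $(2^r-1)e^{-\ell/5000}<1$.

Given $w,W,\delta$ as in Theorem 4.2, set
$$r=\lfloor\log w\rfloor-3,\qquad\lambda=\log\frac{W}{w\delta}\ge2 .$$
Let $k$ be the least even integer that is at least $384\lambda/h$, and let $t=\lceil5000(k+r)/k\rceil$ and $m=\lfloor n/(9k)\rfloor$. Take $H$ as above. We build $G$ in three steps.

1. For each vertex of $H$ take a path on $t$ vertices, called a *tail*, and call one of its ends a *hub*. Let $T$ be the set of all $kt$ vertices of the tails.
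2. For each edge of $H$ take a copy of the switch, and join its two ports to the two corresponding hubs, one port to each.
3. Take an $r\times T$ matrix $\Gamma$ as in the second fact. Add an independent set $Z$ of $r$ vertices whose neighborhoods in $T$ are given by the rows of $\Gamma$.

The switches use at most $n/2$ vertices. The rest use at most $5002(k+r)$, which is at most $n/2$ for small $c$, since $r\le cn$ and $\lambda\le2cn$. We add isolated vertices to reach exactly $n$.

Let $G_0=G-Z$, and note that its maximum degree is 4. The role of $G_0$ is to create a gap in the width, and the role of $Z$ is to move this gap so that it starts at $w$.

**Claim 4.6** *If the switch is open, then $Q_G$ has a width-$w$ OBDD.*

**Proof:** Every component of $G_0$ is either an isolated vertex, or a hub with its tail and three further paths. Claim 2.2 gives width $2^{r+3}\le w$. ■

**Claim 4.7** *If the switch is closed, then every $T$-balanced partition $(L,R)$ has cut-rank at least $r+2\lambda+2$ in $G$.*

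**Proof:** Let $\rho_0$ be the cut-rank of the induced partition of $G_0$. We first show that $G_0$ has at least $hk/6$ crossing edges. This is clear if at least $k/6$ tails meet both sides. Otherwise, since each side meets at least $k/3$ tails, each side contains at least $k/6$ whole tails, and so at least $k/6$ hubs. Then at least $hk/6$ edges of $H$ have their hubs on opposite sides. The closed switches join these pairs of hubs by edge-disjoint paths, and each such path contains a crossing edge. By Claim 2.3,
$$\rho_0\ge hk/96\ge4\lambda\ge2\lambda+4. \tag{4}$$

If $\rho_0\ge|T|/120$ we are done, because $|T|/120\ge k+r$ and the cut-rank in $G$ is at least $\rho_0$. So assume otherwise. Let $L_0\subseteq T\cap L$ and $R_0\subseteq T\cap R$ consist of the vertices of $T$ that are not boundary vertices in $G_0$. By Claim 2.3, each of these sets has size at least $|T|/3-|T|/30=0.3|T|$.

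Any $s$ rows of $\Gamma$, restricted to any set of at least $0.3|T|$ columns, have rank at least $s-1$. If not, two distinct nonempty sums of rows vanish on these columns, and so does their sum. Every other column contributes at most 2 to the total weight of these three vectors. Their total weight is then at most $1.4|T|<3\cdot0.49|T|$, a contradiction.

Choose $L_1\subseteq L\setminus Z$ and $R_1\subseteq R\setminus Z$ that index a nonsingular $\rho_0\times\rho_0$ submatrix $A_1$ of the adjacency matrix of $G_0$. These sets consist of boundary vertices, so they are disjoint from $L_0$ and $R_0$. In $G$, the submatrix with rows $Z\cap L,\ L_1,\ L_0$ and columns $R_0,\ R_1,\ Z\cap R$ is
$$\begin{pmatrix}\Gamma[Z\cap L,R_0]&*&0\\0&A_1&*\\0&0&\Gamma[Z\cap R,L_0]^\top\end{pmatrix}.$$
Its rank is at least the sum of the ranks of the diagonal blocks, which is at least
$$(|Z\cap L|-1)+\rho_0+(|Z\cap R|-1)=r+\rho_0-2.$$
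The claim follows from (4). ■

### 4.4 Completing the Proofs

**Proof of Theorem 4.2:** Suppose that the switch is closed and that $g$ is $W$-separable. Take a $T$-balanced partition for which $g$ has at most $W$ subfunctions, and let $\rho$ be its cut-rank in $G$. By Claim 4.7 and since $2^r>w/16$,
$$2^\rho\ge4\cdot2^r\cdot\frac{W^2}{w^2\delta^2}>\frac{W}{4\delta^2}.$$
Claim 2.4 gives $d(Q_G,g)>1/2-\delta$, so the algorithm must reject $Q_G$. If the switch is open, then it must accept $Q_G$ by Claim 4.6.

By Claim 4.5 the algorithm performs $\Omega(m\log m)$ queries. Finally, $N=n/\lambda\ge1/(2c)$ and $k=\Theta(\lambda)$. Hence for small $c$ we have $m=\Theta(N)$, and $m$ is large enough for Theorem 4.4 to apply. ■

**Proof of Theorem 4.1:** By Claim 2.1 it suffices to prove the statement about general classes. For $w\ge8$, apply Theorem 4.2 with $W=w$ and $\delta=1/4$, so that $N=n/2$, and decrease $c$.

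For $4\le w\le7$, let $m=\lfloor(n-27)/3\rfloor$. Let $G$ consist of one switch, a path through 27 new vertices that joins its two ports, and enough isolated vertices to reach $n$. If the switch is open, then $G$ is a path together with isolated vertices, so $Q_G$ has width four by Claim 2.2 and belongs to the class. If the switch is closed, then $G$ has maximum degree 2 and contains a cycle of length at least 27. By Claim 2.5, $Q_G$ is then at distance at least $1/64>\epsilon$ from every 7-separable function, and in particular from every member of the class. Claim 4.5 gives a lower bound of $\Omega(m\log m)=\Omega(n\log n)$. ■

## References

[1] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 21(2), 2012.

[2] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3), 1988.

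[3] J. Brody, K. Matulef, and C. Wu. Lower bounds for testing computability by small width OBDDs. In *Proceedings of TAMC*, 2011.

[4] O. Goldreich. On testing computability by small width OBDDs. In *Proceedings of RANDOM*, 2010.

[5] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

[6] I. P. Goulden and D. M. Jackson. The enumeration of directed closed Euler trails and directed Hamiltonian circuits by Lagrangian methods. *European Journal of Combinatorics*, 2, 1981.

[7] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[8] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.

[9] S. Oum and P. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B*, 96(4), 2006.

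[10] R. Raz and B. Spieker. On the "log rank"-conjecture in communication complexity. *Combinatorica*, 15(4), 1995.

[11] D. Ron and G. Tsur. Testing computability by width-two OBDDs. *Theoretical Computer Science*, 420, 2012.

[12] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25(2), 1996.

[13] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

[14] Z. Zhang. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346, 2026.
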